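# Canonical correlation analysis of Gaussian curves when the pairing is lost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider functional canonical correlation analysis when both samples of curves are observed but the correspondence between them is lost. The usual existence condition for the weight functions limits the dependence between the curves, and no estimator is then consistent. We ask how much more dependence is needed. For jointly Gaussian curves, let $S_k$ be the sum of the squared correlations between the first $k$ principal component scores of one curve and the first $k$ of the other. If $\limsup S_k/\log k>2$, then under compactness and nondegeneracy conditions the first weight functions can be estimated consistently in prediction norm, with all covariance operators unknown. The constant 2 is sharp. For known marginal covariance operators, we find the minimax rates up to a factor $n^{o(1)}$, in the $L^2$-norm and the prediction norm, over smoothness classes with $S_k\ge c\log k-O(1)$. An unpaired sample of size $n$ is worth $n^{\kappa(c)}$ pairs, where $\kappa$ is explicit, jumps from $0$ to $2/3$ at $c=2$, and reaches $1$ at $c=4$.

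*Keywords:* Broken sample; Canonical correlation analysis; Cross-covariance operator; Minimax rate; Phase transition

## 1. Introduction

Given two random vectors, canonical correlation analysis (Hotelling, 1936) finds the two linear combinations, one of each vector, that are most strongly correlated. Its sample version starts from $n$ subjects on whom both vectors were measured, and it relies on knowing which two measurements belong to the same subject.

The extension to curves, functional canonical correlation analysis (FCCA), goes back to Leurgans et al. (1993). He et al. (2003) gave conditions for the weight functions to exist, Fukumizu et al. (2007) proved consistency in a kernel setting, and Eubank and Hsing (2008) treated general stochastic processes. Lian (2014) obtained upper and lower bounds for estimating the weight functions in the $L^2$-norm and the prediction norm; see also Fan and Lian (2016). Following He et al., Lian imposes a summability condition that keeps the two curves from being too dependent. It implies that

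$$S_k=\sum_{i,j\le k}\frac{e_{ij}^2}{\lambda_{Xi}\lambda_{Yj}}$$

stays bounded, where the $e_{ij}$ are the covariances between the principal component scores and the $\lambda$'s are their variances.

The first pair of weight functions can be very smooth even when the many weak correlations behind it make $S_k$ diverge. This paper asks whether such excess dependence can replace knowledge of the pairing, as when two sets of recordings from the same subjects have been anonymized separately. For Gaussian curves it can, and the boundary is $S_k\sim2\log k$. Above it, one estimator is consistent under mild regularity conditions, without knowledge of any covariance operator (Theorem 1). For each $c\le2$ there is a family with $S_k=c\log k+O(1)$ on which no estimator is consistent (Theorem 3). With known marginal covariance operators and the smoothness classes of Section 2, the minimax exponents are those of a paired sample of size $n^{\kappa(c)}$ (Theorems 2 and 4), where

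$$\kappa(c)=\begin{cases}0,&0\le c\le2,\\[2pt] \dfrac{4}{3c-\sqrt{8c(c-2)}},&2<c<4,\\[6pt] 1,&c\ge4.\end{cases}\tag{1}$$

Data of this kind are called a broken sample (DeGroot et al., 1971; DeGroot and Goel, 1980). The closest earlier work is that of Bai and Hsing (2005) and Jiao et al. (2025), who test independence against a *specified* joint law. When the maximal correlation is below one, the boundary for that problem is infinite $\chi^2$-information, which here means $S_k\to\infty$. Dai et al. (2019) give thresholds for recovering the pairing of Gaussian vectors, again with known joint law. Wang et al. (2022) and Even et al. (2024) match noisy copies of a point cloud under an unknown rotation, and Ben-Ari et al. (2026) base an unpaired canonical correlation analysis on a proxy pairing. In our problem the whole cross-covariance operator is unknown, and divergence of $S_k$ is no longer enough. We know of no earlier sharp threshold or minimax rate for it.

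Section 2 describes the model. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 gives an example, and Section 6 closes with a discussion.

## 2. Functional canonical correlation analysis from a broken sample

Let $X,Y\in L^2[0,1]$ be centered and jointly Gaussian, with injective covariance operators $\Sigma_X,\Sigma_Y$. Write their Karhunen–Loève expansions as $X=\sum\xi_j\phi_j$ and $Y=\sum\eta_j\psi_j$, with decreasing variances $\lambda_{Xj},\lambda_{Yj}$, and put $e_{ij}=E\xi_i\eta_j$. The standardized scores $x=(\xi_j\lambda_{Xj}^{-1/2})_j$ and $y=(\eta_j\lambda_{Yj}^{-1/2})_j$ have cross-covariance

$$R=(r_{ij}),\qquad r_{ij}=e_{ij}/(\lambda_{Xi}\lambda_{Yj})^{1/2},$$

a contraction on $\ell^2$. Let $P_k$ project onto the first $k$ coordinates and put $R_k=P_kRP_k$. Then $S_k=\|R_k\|_F^2$, where $\|\cdot\|_F$ is the Hilbert–Schmidt norm. The operator norm is $\|\cdot\|$.

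The condition of He et al. (2003) and Lian (2014) is

**(C1)** $\sum_{i,j}r_{ij}^2(\lambda_{Xi}^{-1}+\lambda_{Yj}^{-1})<\infty$.

We assume instead

**(C2)** $R$ is compact, and its two largest singular values satisfy $\rho_2<\rho<1$.

Let $u,v$ be unit vectors with $Rv=\rho u$ and $R^Tu=\rho v$. The first canonical correlation is $\rho$, and the weight functions are $f=\sum u_j\lambda_{Xj}^{-1/2}\phi_j$ and $g=\sum v_j\lambda_{Yj}^{-1/2}\psi_j$. The prediction norm of the error,

$$\|\hat f-f\|_\Sigma=\Big\|\Sigma_X^{1/2}\hat f-\sum u_j\phi_j\Big\|,$$

is meaningful even when $f\notin L^2$. Errors are always minimized over the sign of $f$. We state results for $f$; those for $g$ are symmetric.

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. We observe the two lists

$$X_1,\dots,X_n\qquad\text{and}\qquad Y_{\pi(1)},\dots,Y_{\pi(n)},$$

where $\pi$ is an unobserved uniform permutation, independent of the curves.

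For rates of convergence, fix $\Sigma_X,\Sigma_Y$ with $\lambda_{Xj}\asymp\lambda_{Yj}\asymp j^{-\alpha}$, $\alpha>1$, and fix $s>\alpha/2$. Let $\mathcal P(c,s,M)$ consist of the Gaussian laws with these marginals that satisfy the following conditions.

**(C3)** $S_k\ge c\log k-M$ and $\|R-R_k\|\le Mk^{-1/2}$ for all $k\ge1$.

**(C4)** $\rho\le1-1/M$ and $\rho-\rho_2\ge1/M$.

**(C5)** $\sum_jj^{2s}(u_j^2+v_j^2)\le M^2$.

The model case for (C3) has $j$th canonical correlation near $(c/j)^{1/2}$. Condition (C5) puts $f$ and $g$ in $L^2$.

A parametrization of (1) will be useful. For $0\le t\le1$ put

$$\beta_t=1-\frac{t^2}{1+2t},\qquad c_t=\frac4{1+2t-t^2}.$$

These decrease from $1$ to $2/3$ and from $4$ to $2$, respectively. Direct substitution gives

$$\kappa(c_t)=\beta_t\quad(t<1),\qquad \tfrac12\sqrt{c_t\beta_t}+\sqrt{1-\beta_t}=\sqrt{2-\beta_t}.\tag{2}$$

We also use Mehler's formula (Janson, 1997, Chapter 4). Let $x,y\in\mathbb R^k$ be standard normal with cross-covariance $A$, where $\|A\|<1$. Let $\Gamma(A)$ be the matrix of cross-moments of the orthonormal Hermite polynomials of $x$ and of $y$. It represents the integral operator whose kernel is the density of $(x,y)$ relative to independence. It is block diagonal by degree, and its block of degree $j$ is $A^{\otimes j}$ restricted to symmetric tensors. Hence

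$$\Gamma(A)^T=\Gamma(A^T),\quad\Gamma(A)\Gamma(B)=\Gamma(AB),\quad\operatorname{tr}\Gamma(A)=\det(I-A)^{-1}.\tag{3}$$

Put $\chi(A)=\|\Gamma(A)\|_F^2=\det(I-A^TA)^{-1}\ge\exp\|A\|_F^2$. The following is a quantitative form of Hua's determinant inequality.

**Proposition 1.** *If $\|A\|,\|B\|<1$, then*
$$\langle\Gamma(A),\Gamma(B)\rangle\le\{\chi(A)\chi(B)\}^{1/2}\exp(-\tfrac12\|A-B\|_F^2).$$

*Proof.* By (3),
$$\log\frac{\langle\Gamma(A),\Gamma(B)\rangle}{\{\chi(A)\chi(B)\}^{1/2}}=\sum_{l\ge1}\frac{2\operatorname{tr}(A^TB)^l-\operatorname{tr}(A^TA)^l-\operatorname{tr}(B^TB)^l}{2l}.$$
Every term is nonpositive, by Hölder's inequality for Schatten norms and the arithmetic–geometric mean inequality. The first term is $-\frac12\|A-B\|_F^2$. □

## 3. Upper bounds

### 3.1. Consistency with unknown covariance operators

**Theorem 1.** *There are estimators $\hat\rho,\hat f$, depending on the broken sample alone, with the following property. For every Gaussian law such that $\Sigma_X,\Sigma_Y$ have simple eigenvalues, (C2) holds and $\limsup_kS_k/\log k>2$, we have $\hat\rho\to\rho$ and $\|\hat f-f\|_\Sigma\to0$ in probability.*

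Sums of Hermite polynomials over a list do not depend on its order. The sums for the two lists are correlated, with total squared correlation of order at least $e^{S_k}$, while $R_k$ has $k^2$ unknown entries. This comparison is the source of the constant 2. Jiao et al. (2025) use such sums to test against a known alternative.

*Proof.* In this proof $C$ denotes absolute constants.

*Step 1: the statistic for a given $k\ge2$.* Let $\mathcal N_k$ be a $k^{-4}$-net, in $\|\cdot\|_F$, of the set of $k\times k$ matrices with $\|A\|\le1-1/k$. We can take $\log|\mathcal N_k|\le Ck^2\log k$. Choose $J_k$ so that degrees above $J_k$ contribute at most 1 to $\chi(A)$ on this set. Let $\mathsf H$ be the vector of Hermite polynomials of degrees $3,\dots,J_k$, and let $\Gamma_0$ be the corresponding part of $\Gamma$. On this set,

$$\|\Gamma(A)-\Gamma_0(A)\|_F\le(2+\|A\|_F^2+\|A\|_F^4)^{1/2}\le2+\log\chi(A).\tag{4}$$

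Set aside two groups of $m=\lfloor n^{3/4}\rfloor$ curves from each list. Use the first group to compute $k$ sample principal components, and the second to whiten the scores on them. This gives estimated scores $\hat x,\hat y\in\mathbb R^k$. Summing over the remaining curves, put

$$\zeta_X=n^{-1/2}\sum\mathsf H(\hat x_i),\qquad\zeta_Y=n^{-1/2}\sum\mathsf H(\hat y_j).$$

Let $\hat A_k$ maximize $2\zeta_X^T\Gamma_0(A)\zeta_Y-\|\Gamma_0(A)\|_F^2$ over $\mathcal N_k$.

*Step 2: a uniform deviation bound.* Given the curves set aside, let $W_X,W_Y$ be the covariance matrices of $\hat x,\hat y$ for a new subject. Let $B_k$ be the cross-covariance of $W_X^{-1/2}\hat x$ and $W_Y^{-1/2}\hat y$. The distribution of $\|W_X-I\|$ does not depend on the law of the curves, and $\|W_X-I\|=O_P(m^{-1/2})$.

The Hermite generating function at $\hat x$ has expectation $\exp\{t^T(W_X-I)t/2\}$. So the conditional mean of $\mathsf H(\hat x)$ is $O(\|W_X-I\|^2)=o_P(n^{-1/2})$. Comparing conditional means and variances shows that replacing $\hat x$ by $W_X^{-1/2}\hat x$ changes $\zeta_X$ by $o_P(1)$. So does deleting the at most $2m$ terms whose partners were set aside. The same holds for $\zeta_Y$.

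Given $\pi$ and the subjects with a curve set aside, the remaining terms come from independent subjects, and their third moments are bounded in terms of $k$. Thus, along any sequence of laws, every limit point of $(\zeta_X,\zeta_Y,B_k)$ is conditionally Gaussian given $B_k$, with identity marginal covariances and cross-covariance $\Gamma_0(B_k)$.

In this limit the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) applies. For $\|G\|\le2$, the deviation of $\zeta_X^TG\zeta_Y$ from its mean exceeds $C(\|G\|_F\sqrt z+z)$ with probability at most $2e^{-z}$. By a union bound and the portmanteau theorem, there is $n_k$, independent of the law, such that the following holds for $n\ge n_k$ with probability at least $1-2k^{-2}$: both $\|W_X-I\|$ and $\|W_Y-I\|$ are below $1/k$, and

$$|\zeta_X^TG\zeta_Y-\langle G,\Gamma_0(B_k)\rangle|<C\big(\|G\|_F\,k\sqrt{\log k}+k^2\log k\big)\tag{5}$$

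for all $G=\Gamma_0(A)-\Gamma_0(A')$ with $A,A'\in\mathcal N_k$. Call this event $E_k$.

*Step 3: accuracy on $E_k$.* Suppose $\rho\le1-1/k$, and let $A_*\in\mathcal N_k$ be nearest to $B_k$. The function $\log\det(I-A^TB)$ is $k^{3/2}$-Lipschitz in each argument on the set under consideration. Expanding the square therefore gives $\|\Gamma(A_*)-\Gamma(B_k)\|_F\le Ck^{-1}\chi(B_k)^{1/2}$. Comparing the criterion at $\hat A_k$ and $A_*$ and using (5), we get

$$\|\Gamma_0(\hat A_k)-\Gamma_0(B_k)\|_F\le C\{k^{-1}\chi(B_k)^{1/2}+k\sqrt{\log k}\}.$$

Put $\bar\chi=\max\{\chi(\hat A_k),\chi(B_k)\}$. If $\bar\chi\ge k^2\log^2k$, then (4) yields $\|\Gamma(\hat A_k)-\Gamma(B_k)\|_F^2\le C\bar\chi/\log k$. By Proposition 1, for all large $k$,

$$\bar\chi\ge k^2\log^2k\ \Longrightarrow\ \chi(\hat A_k)\ge\tfrac12\chi(B_k)\ \text{ and }\ \|\hat A_k-B_k\|_F^2\le C/\log k.\tag{6}$$

*Step 4: choice of $k$.* Let $K_n\to\infty$ so slowly that $K_n\le m$ and $n_k\le n$ for all $k\le K_n$. Let $\hat k$ be the largest $k\le K_n$ with $\chi(\hat A_k)\ge k^2\log^2k$, or 2 if there is none. Let $\hat\rho$ and $\hat a$ be the leading singular value and left singular vector of $\hat A_{\hat k}$. Define $\hat f$ by $\langle X,\hat f\rangle=\hat a^T\hat x$.

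Fix a law as in the theorem, and a large $k_0$ with $e^{S_{k_0}}\ge3k_0^2\log^2k_0$. The matrix $B_k$ represents the compression of $R$ to two subspaces that increase with $k$. At $k=k_0$ these converge to the range of $P_{k_0}$, by consistency of sample principal components. In particular $\|B_{k_0}\|_F^2\to S_{k_0}$ in probability.

By (6), with probability at least $1-C/k_0-o(1)$ we have $\hat k\ge k_0$, and the operator represented by $\hat A_{\hat k}$ is within

$$C(\log k_0)^{-1/2}+2\|R-R_{k_0}\|+o(1)$$

of $R$ in operator norm. The whitening error is at most $1/k_0$. Since $k_0$ can be arbitrarily large, compactness of $R$ and $\rho_2<\rho$ complete the proof. □

### 3.2. Convergence rates

**Theorem 2.** *Let $c>2$, $2/3\le\beta<\kappa(c)$ and $N=\lfloor n^\beta\rfloor$. There is an estimator, depending on $\Sigma_X,\Sigma_Y,c,s,\beta$, such that*

$$\|\hat f-f\|_\Sigma\le C(\log n)^3N^{-\frac{s}{2s+1}},\qquad\|\hat f-f\|\le C(\log n)^3N^{-\frac{s-\alpha/2}{2s+1}}$$

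*with probability tending to one, uniformly over $\mathcal P(c,s,M)$.*

The estimator looks for $N$ pairs of curves whose agreement is too strong to be accidental. Such pairs form a biased sample. We therefore test each candidate for $(u,v)$ on pairs selected without looking at that candidate's canonical variates.

From now on $C$ may depend on the fixed parameters. By (2), we can choose $0<\varepsilon<1-\beta$ such that $\beta/(2s+1)<\beta/2-\varepsilon$ and

$$\sqrt{c(\beta/2-\varepsilon)}+\sqrt{2(1-\beta-\varepsilon)}>\sqrt{2(2-\beta+3\varepsilon)}.\tag{7}$$

Put
$$\ell=\log n,\quad k=\lfloor n^{\beta/2-\varepsilon}\rfloor,\quad d=\lfloor N^{1/(2s+1)}\rfloor,\quad h=\sqrt{2(2-\beta+3\varepsilon)\ell}.$$

Let $x_i,y_j\in\mathbb R^k$ be the first $k$ standardized scores of the observed curves. Let $\mathcal A$ be the set of $k\times k$ matrices with entries in $n^{-1}\mathbb Z$, $\|A\|_F\le1$ and $\|A\|\le\ell^{-3}$. Then $|\mathcal A|\le(3n)^{k^2}$.

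A *candidate* is a pair $(a,b)$ of points from a $1/n$-net of the unit sphere of $\mathbb R^d\subset\mathbb R^k$. There are at most $(3n)^{2d}$ candidates. Let $\Pi_a,\Pi_b$ project $\mathbb R^k$ onto $a^\perp,b^\perp$, and put

$$U_i=a^Tx_i,\qquad V_j=b^Ty_j,\qquad Z_{ij}=(\Pi_ax_i,\Pi_by_j)\in a^\perp\oplus b^\perp.$$

A set $\mathcal M$ of $N$ index pairs, using no curve twice, is *admissible* for $(a,b)$ if

1. some $A\in\mathcal A$ satisfies $x_i^T\Pi_aA\Pi_by_j\ge h$ for all $(i,j)\in\mathcal M$, and
2. $\hat\Omega=N^{-1}\sum_{\mathcal M}Z_{ij}Z_{ij}^T\succeq\ell^{-1}I$ on $a^\perp\oplus b^\perp$.

If admissible sets exist, take the first in lexicographic order. With $P=P_d\oplus P_d$, compute

$$\Delta=\Big\|\frac1N\sum_{\mathcal M}U_iPZ_{ij}\Big\|+\Big\|\frac1N\sum_{\mathcal M}V_jPZ_{ij}\Big\|,\qquad\hat\varrho=\frac1N\sum_{\mathcal M}U_iV_j,$$

and accept the candidate if $\Delta\le\ell^2d^{-s}$. Let $(\hat a,\hat b)$ be an accepted candidate with the largest $\hat\varrho$, and set $\hat f=\sum_{j\le d}\hat a_j\lambda_{Xj}^{-1/2}\phi_j$. If none is accepted, set $\hat f=0$.

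In the proofs we take an arbitrary sequence of laws in $\mathcal P(c,s,M)$, condition on $\pi$, and relabel so that the true pairs are $(i,i)$.

**Lemma 1.** *Let $N_1=\lceil n^{\beta-\varepsilon}\rceil$. With probability tending to one, every admissible set, for every candidate, contains fewer than $3N_1$ false pairs.*

*Proof.* Fix $(a,b)$ and $A$, and write $\tilde A=\Pi_aA\Pi_b$. For $i\ne j$,

$$\Pr(x_i^T\tilde Ay_j\ge h)\le e^{-h^2}\det(I-h^2\tilde A^T\tilde A)^{-1/2}\le e^{-h^2/2+o(1)}\le2n^{-(2-\beta+3\varepsilon)}.$$

Each false pair in $\mathcal M$ shares a subject with at most two others. Among $3N_1$ false pairs there are therefore $N_1$ on disjoint subjects, and these are independent. The probability that some such collection reaches $h$ throughout is at most

$$(en^2/N_1)^{N_1}\{2n^{-(2-\beta+3\varepsilon)}\}^{N_1}\le(2en^{-2\varepsilon})^{N_1}.$$

Since $k^2+2d=o(N_1)$, a union bound over $(a,b)$ and $A$ finishes the proof. □

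**Lemma 2.** *For any deterministic candidate, an admissible set exists with probability tending to one.*

*Proof.* By (C3), $S_{2j}-S_j=\|R_{2j}-R_j\|_F^2\le2M^2$, so $S_j\le C\log(2j)$. Also the $(j+1)$th singular value of $R$ is at most $Mj^{-1/2}$, so the Schatten norm $\|R\|_4$ is bounded.

Put $k_1=\lceil\ell^8\rceil$. Obtain $A$ from $(R_k-R_{k_1})/\|R_k-R_{k_1}\|_F$ by rounding its entries toward zero to $n^{-1}\mathbb Z$. The rounding error is at most $k/n$ in $\|\cdot\|_F$, so $A\in\mathcal A$ for large $n$. The matrix $A-\tilde A$ has rank at most 2 and norm at most $2\ell^{-3}$. For a true pair, $T=x^T\tilde Ay$ therefore satisfies

$$ET=\sqrt{S_k-S_{k_1}}+o(1)\ge(1-o(1))\sqrt{c(\beta/2-\varepsilon)\ell},$$
$$\operatorname{Var}T=\|\tilde A\|_F^2+\operatorname{tr}\{(\tilde AR_k^T)^2\}=1+o(1).$$

Here the trace is at most $\|\tilde A\|_4^2\|R\|_4^2=O(\ell^{-3})$ in absolute value.

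The variable $T$ is a linear combination of independent $\chi^2_1$ variables with coefficients at most $\ell^{-3}$ in absolute value. Hence $\ell^{-1}\log E\exp\{\lambda\sqrt\ell(T-ET)\}\to\lambda^2/2$ for every real $\lambda$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives $\Pr(T-ET>z\sqrt\ell)=n^{-z^2/2+o(1)}$ for $z>0$. By (7), for large $n$,

$$\Pr(T\ge h+2)\ge n^{\beta-1+\varepsilon/2}.$$

Retain each true pair independently with probability $\omega(T)=\min(1,n^{T-h-2})$. With probability tending to one, at least $N$ pairs are retained and none has $T<h$. The first $N$ retained pairs thus satisfy requirement 1. They are independent, with density proportional to $\omega(T)$ relative to the original law.

For requirement 2, fix a unit vector $e\in a^\perp\oplus b^\perp$ and let $G$ be the standardization of $e^TZ_{ii}$, whose variance is at least $1-\rho\ge1/M$. Write $(x,y)=G(p,q)+(x',y')$, with $(x',y')$ independent of $G$ and $\|p\|,\|q\|\le1$. For $T'=x'^T\tilde Ay'$,

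$$T-T'=G(p^T\tilde Ay'+x'^T\tilde Aq)+G^2p^T\tilde Aq.$$

Outside an event of probability $O(n^{-2})$ this is $O(\ell^{-2})$, and then $\omega(T)/\omega(T')=1+O(\ell^{-1})$. Now $T'$ is independent of $G$, $E\omega(T)\ge n^{-1}$ and $\Pr(|G|>1)>0.3$. So a retained pair has $|e^TZ_{ii}|\ge M^{-1/2}$ with probability at least $1/4$, uniformly in $e$.

The sets $\{z:|e^Tz|\ge M^{-1/2}\}$ have Vapnik–Chervonenkis dimension $O(k)=o(N)$. With probability tending to one, each of them contains at least $N/5$ of the $N$ retained points. Then $\hat\Omega\succeq(5M)^{-1}I$. This last step is the small-ball argument of Koltchinskii and Mendelson (2015). □

*Proof of Theorem 2.* For a candidate put

$$\delta=\min_\pm(\|a\mp u\|+\|b\mp v\|),\qquad D=\|\Pi_bR_k^Ta\|+\|\Pi_aR_kb\|.$$

The singular vector equations, (C3) and (C5) give

$$D\le2\delta,\qquad\|(I-P_m)R^Ta\|+\|(I-P_m)Rb\|\le C(m^{-1/2}\delta+m^{-s})\quad(m\ge1).\tag{8}$$

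*Step 1: a regression.* The covariance $\Omega$ of $Z_{ii}$ has spectrum in $[1/M,2]$. Write

$$U_i=\gamma_1^TZ_{ii}+\epsilon_{1i},\qquad V_i=\gamma_2^TZ_{ii}+\epsilon_{2i},$$

with $(\epsilon_{1i},\epsilon_{2i})$ independent of $Z_{ii}$. Then $\Omega\gamma_1=(0,\Pi_bR_k^Ta)$ and $\Omega\gamma_2=(\Pi_aR_kb,0)$. The projection $P$ preserves $a^\perp\oplus b^\perp$, and $\|(I-P)(\Omega-I)\|\le Md^{-1/2}$. Using $\gamma_l=\Omega\gamma_l-(\Omega-I)\gamma_l$ and (8), we obtain

$$\|\gamma_1\|+\|\gamma_2\|\asymp D,\qquad\|(I-P)\gamma_l\|\le C(d^{-1/2}\delta+d^{-s}).\tag{9}$$

The selected set $\mathcal M$ is a function of the $Z_{ii}$, so it is independent of the residuals.

*Step 2: bounds for all candidates at once.* The bounds in this step hold simultaneously with probability tending to one.

A standard Gaussian $m\times2k$ matrix has norm above $\sqrt m+\sqrt{2k}+z$ with probability at most $e^{-z^2/2}$. By a union bound, the sum of $(x_i,y_i)(x_i,y_i)^T$ over any $m\ge k$ subjects has norm at most $Cm\ell$. In particular $\|\hat\Omega\|\le C\ell$. By Lemma 1 and the Cauchy–Schwarz inequality, both $N^{-1}\sum_{\mathcal M}Z_{ij}Z_{ii}^T$ and $N^{-1}\sum_{\mathcal M}Z_{ij}Z_{jj}^T$ are within $C\ell n^{-\varepsilon}$ of $\hat\Omega$.

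Given the $Z_{ii}$, the vector $N^{-1}\sum_{\mathcal M}\epsilon_{1i}PZ_{ij}$ is centered Gaussian, in dimension at most $2d$, with covariance of norm at most $\|\hat\Omega\|/N$. Its norm exceeds $C(\|\hat\Omega\|d\ell/N)^{1/2}$ with probability at most $n^{-4d}$. It is therefore at most $C\ell d^{-s}$ for all candidates, and the same holds with $\epsilon_{2j}$.

Requirement 2 gives $\|P\hat\Omega\gamma\|\ge\ell^{-1}\|\gamma\|-C\ell\|(I-P)\gamma\|$. Combining these facts with (9),

$$\frac{D}{C\ell}-C\ell(d^{-1/2}\delta+d^{-s})\le\Delta\le C\ell(D+d^{-s}).\tag{10}$$

Next consider $\hat\varrho$. False pairs contribute $O(\ell n^{-\varepsilon})$. On the true pairs, replacing $U_iV_i$ by $\epsilon_{1i}\epsilon_{2i}$ costs $O(\ell D)$. These products are conditionally independent with mean $a^TRb+O(D^2)$. Bernstein's inequality and a union bound give

$$|\hat\varrho-a^TRb|\le C\{\ell D+\ell n^{-\varepsilon}+(d\ell/N)^{1/2}\}.\tag{11}$$

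*Step 3: conclusion.* By (C5), some deterministic candidate has $\delta\le Cd^{-s}$. It is accepted, by Lemma 2, (8) and (10). Conversely, (10) shows that every accepted candidate satisfies

$$D\le C\ell^2d^{-1/2}\delta+C\ell^3d^{-s}.\tag{12}$$

Since $\delta\le4$, the right side of (11) tends to zero uniformly over accepted candidates. The chosen candidate therefore has $\varrho:=a^TRb\ge\rho-o(1)$.

By (8), both $\|R^Ta-\varrho b\|$ and $\|Rb-\varrho a\|$ are at most $D'=D+C(k^{-1/2}\delta+k^{-s})$. Let $a_\perp,b_\perp$ be the components of $a,b$ orthogonal to $u,v$. Projecting the two residuals and adding gives

$$(\varrho-\rho_2)(\|a_\perp\|+\|b_\perp\|)\le2D'.$$

Because $\varrho>\rho_2$, the numbers $a^Tu$ and $b^Tv$ have the same sign. Thus $\delta\le CD'$ by (C4), and (12) yields $\delta\le C\ell^3d^{-s}$. This is the first bound. The second follows from

$$\|\hat f-f\|^2\le Cd^\alpha\delta^2+C\sum_{j>d}j^\alpha u_j^2\le C\ell^6d^{\alpha-2s}.\qquad\square$$

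## 4. Lower bounds

In this section estimators may use the marginal covariance operators.

**Theorem 3.** *Fix any injective covariance operators $\Sigma_X,\Sigma_Y$ and $0\le c\le2$. There is a family of Gaussian laws with these marginals, satisfying (C2)–(C5) for a fixed $M$ and $S_k=c\log k+O(1)$, on which no sequence of estimators of $\rho$, or of $f$ in prediction norm, is consistent at every member. For $c=0$ the family satisfies (C1).*

**Theorem 4.** *Let $c>2$ and let $M$ be sufficiently large, depending on $c$ and $s$. Put $\bar N=n^{\kappa(c)}\log^2n$ if $c<4$, and $\bar N=n$ otherwise. For some $a>0$,*

$$\liminf_n\ \inf_{\hat f}\ \sup_{\mathcal P(c,s,M)}\Pr\big(\|\hat f-f\|_\Sigma\ge a\bar N^{-\frac s{2s+1}}\big)>0,$$
$$\liminf_n\ \inf_{\hat f}\ \sup_{\mathcal P(c,s,M)}\Pr\big(\|\hat f-f\|\ge a\bar N^{-\frac{s-\alpha/2}{2s+1}}\big)>0.$$

Letting $\beta\uparrow\kappa(c)$ in Theorem 2 shows that both exponents are exact.

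### 4.1. The construction

Let $I_j=\{2^j+1,\dots,2^{j+1}\}$ for $j\ge0$, and let $j_0$ be the least integer with $2^{j_0}\ge64(1+c)$. Reserve one block $I_{j_1}$, of size $d=2^{j_1}$. Put $\tau_j^2=c2^{-j}\log2$ for $j\ge j_0$, $j\ne j_1$, and $\tau_j=0$ otherwise. Let $O=(O_j)$ be independent Haar orthogonal matrices of sizes $2^j$.

Take $\theta$ supported on $I_{j_1}$ with $\|\theta\|\le d^{-s}/4$. Define $R$ to have first column $e_1/2+\theta$, diagonal blocks $\tau_jO_j$ on $I_j\times I_j$, and zeros elsewhere. Here $e_1$ is the first coordinate vector. Then

$$\rho=(1/4+\|\theta\|^2)^{1/2},\qquad u=(e_1/2+\theta)/\rho,\qquad v=e_1,\qquad\rho_2\le1/8.$$

Each complete active block adds $c\log2$ to $S_k$, so $S_k=c\log k+O(1)$. Also
$$\|R-R_k\|\le\|\theta\|1_{\{k<2d\}}+2\max_{2^{j+1}>k}\tau_j\le Ck^{-1/2}.$$
Thus (C2)–(C5) hold with $M$ depending only on $c$ and $s$. Neither $\rho$ nor $f$ depends on $O$.

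Let $\mathbb M_\theta$ be the law of the broken sample, averaged over $O$. Define $\mathbb M_*$ in the same way, with $\theta=0$ and $r_{11}=2^{-1/2}$. Let $\mathbb Q$ be the law of two independent lists, and put
$$\mathcal I_n=\mathrm{KL}(\mathbb M_*\|\mathbb Q).$$
This is the mutual information between the two lists under $\mathbb M_*$. The next lemma shows that it plays the role of a sample size. The use of a strong data processing inequality for this purpose follows Hadar et al. (2019).

**Lemma 3.** $\mathrm{KL}(\mathbb M_\theta\|\mathbb M_0)\le4\|\theta\|^2\min(\mathcal I_n,n)$.

*Proof.* Let $w$ be the part of $x$ in $I_{j_1}$, and let $x^{(1)},y^{(1)}$ be the first coordinates. With independent standard normal $z,z',w'$, represent each subject by

$$y^{(1)}=\tfrac12x^{(1)}+\tfrac12z+2^{-1/2}z',\qquad w=2\theta z+(I-4\theta\theta^T)^{1/2}w'.$$

Let $\mathbf z\in\mathbb R^n$ collect the $z$'s in the order of the first list, and let $\mathcal D$ be the data without the $w$'s. The law of $(\mathbf z,\mathcal D)$ does not depend on $\theta$.

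For a random vector $\mathbf v$ and an independent standard normal $\mathbf g$, passing from $\mathbf v$ to $r\mathbf v+(1-r^2)^{1/2}\mathbf g$ multiplies the divergence from $N(0,I)$ by at most $r^2$. This is the entropy decay of the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5). Apply it given $\mathcal D$, with $r=2\|\theta\|$, to the components of the $w$'s along $\theta$. Their other components are independent noise. We obtain

$$\mathrm{KL}(\mathbb M_\theta\|\mathbb M_0)\le4\|\theta\|^2I(\mathbf z;\mathcal D).$$

Revealing $\pi$ gives $I(\mathbf z;\mathcal D)\le(n/2)\log(3/2)\le n$. For the other bound, write $\mathcal D=(\mathcal D_X,\mathcal D_Y)$ for the two lists. Since $\mathbf z$ is independent of $\mathcal D_X$, we have $I(\mathbf z;\mathcal D)\le I(\mathbf z,\mathcal D_X;\mathcal D_Y)$. The last quantity equals $\mathcal I_n$, because $(x^{(1)}+z)/\sqrt2$ has correlation $2^{-1/2}$ with $y^{(1)}$, and $x^{(1)}-z$ is independent of all the other variables involved. □

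### 4.2. The information shared by the two lists

**Lemma 4.** *Uniformly in $j_1$, we have $\mathcal I_n\le C$ if $c\le2$, and $\mathcal I_n\le Cn^{\kappa(c)}\log^2n$ for large $n$ if $2<c<4$.*

*Proof.* Divergence is continuous along increasing $\sigma$-fields. It suffices to keep the first $2^J$ coordinates and prove bounds independent of $J$, for all large $J$. Let $Q$ be the law of an independent standard normal pair, and $L_O$ the density of a true pair relative to $Q$. We use the inequality $\mathrm{KL}\le\log E_{\mathbb Q}(\text{density}^2)$.

*Step 1: a cycle expansion.* This step follows the second moment calculation for broken samples in Bai and Hsing (2005) and Jiao et al. (2025). For a kernel $F$ put

$$\Lambda_m(F)=\frac1{m!}\sum_\sigma\prod_{i\le m}F(x_i,y_{\sigma(i)}),$$

where $\sigma$ runs over permutations. Let $O'$ be an independent copy of $O$, and let $0\le F\le L_O$ and $0\le F'\le L_{O'}$. View the kernels as integral operators, and put $p_l=\operatorname{tr}(FF'^T)^l\ge0$. In particular $p_1=E_QFF'$. Integrating along the cycles of the relative permutation gives

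$$E_{\mathbb Q}\Lambda_m(F)\Lambda_m(F')=\frac1{m!}\sum_\sigma\prod_{\text{cycles }\mathcal C\text{ of }\sigma}p_{|\mathcal C|}=[z^m]\exp\Big(\sum_l\frac{p_lz^l}l\Big)\le\exp\Big(\sum_l\frac{(p_l-1)_+}l\Big).$$

For the inequality, replace $p_l$ by $\max(p_l,1)$ and factor out $(1-z)^{-1}$.

Let $T=R_OR_{O'}^T$. Then $\|T\|\le1/2$ and $\|T\|_F\le1$, so $|\operatorname{tr}T^l|\le2^{2-l}$ for $l\ge2$. By (3) and positivity of the kernels, $p_l\le\det(I-T^l)^{-1}$. Hence $p_l\le\exp(2^{3-l})$ for $l\ge2$, and

$$E_QL_OL_{O'}\le e^{\operatorname{tr}T+1},\qquad E_{\mathbb Q}\Lambda_m(F)\Lambda_m(F')\le C\min\{e^{p_1},(1+p_1)^m\}.\tag{13}$$

The second term of the minimum comes from bounding the total weight of the fixed points by $(1+p_1)^m$.

*Step 2: the overlap of $O$ and $O'$.* For a power of two $K$, put

$$W_K=\sum_{j<J:\ 2^j\ge K}\tau_j^2\operatorname{tr}(O_jO_j'^T).$$

The $m$th moment of the trace of a Haar orthogonal matrix is the dimension of the space of invariant $m$-tensors. This space is spanned by pairings (Brauer, 1937), so the odd moments vanish and the even moments are at most the Gaussian ones. Thus $E\exp(\lambda\operatorname{tr}O_j)\le e^{\lambda^2/2}$. For $c\le4$ we have $\sum_{2^j\ge K}\tau_j^4\le11K^{-2}$, and therefore $\Pr(W_K>1)\le e^{-K^2/22}$.

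Fix a power of two $K_0\ge2^{j_0}$. Let $\mathsf K$ be the least power of two $K\ge K_0$ with $W_K\le1$. Bounding the trace of each earlier block by its size, we get

$$\Pr(\mathsf K=K)\le e^{-K^2/100}\quad(K>K_0),\qquad E_QL_OL_{O'}\le e^3(\mathsf K/2^{j_0})^c.\tag{14}$$

*Step 3: the case $c\le2$.* Take $K_0=2^{j_0}\ge64$, $F=L_O$ and $F'=L_{O'}$. By (14), $p_1\le\mathsf K^2/200$. The density of $\mathbb M_*$ is $E_O\Lambda_n(L_O)$. Its second moment is at most $CE\exp(\mathsf K^2/200)$, which is bounded by (14).

*Step 4: the case $2<c<4$.* Here we treat separately the pairs with an unusually large likelihood ratio. Write $c=c_t$ with $0<t<1$, so that $\kappa=\kappa(c)=\beta_t$. Put

$$q=n^{\kappa-1},\qquad k_*=n^{\kappa/2},\qquad\nu=c(1+t)/2.$$

The formulas for $c_t$ and $\beta_t$ give $\nu<2$ and

$$q^{1-1/t}=n^{t(1-t)/(1+2t)}=k_*^{2-\nu}.\tag{15}$$

For a power of two $K$, let $L_{O,K}$ be the density ratio of the first $K$ coordinates. Under a standard normal pair with correlation $r$, the $t$th moment of its density ratio is $(1-r^2)^{-t/2}(1-t^2r^2)^{-1/2}$. Multiplying over coordinates, and using $\sum r^4\le1$, we find that a true pair has $EL_{O,K}^t\le CK^{\nu t}$. With $b_K=q^{-1/t}K^\nu$, Markov's inequality and (15) give

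$$\Pr(L_{O,K}>b_K)\le Cq,\qquad E_Q\big[L_{O,K}^21_{\{L_{O,K}\le b_K\}}\big]\le Cb_K^{1-t}K^{\nu t}=CK^2(k_*/K)^{2-\nu}.\tag{16}$$

Call a pair *ordinary* if $L_{O,K}\le b_K$ for all powers of two $K\in[K_0,n]$, and *exceptional* otherwise. The probability $\bar q$ of being exceptional does not depend on $O$, and $\bar q\le Cq\log n$. Let $F_O$ be $L_O$ restricted to ordinary pairs.

Suppose $\mathsf K=K\le n$. Keep only the constraint at level $K$, and apply the Cauchy–Schwarz inequality on the first $K$ coordinates. The other coordinates contribute a factor of at most $e^{W_K+1}\le e^2$, as in (13). By (16),

$$p_1=E_QF_OF_{O'}\le CK^2(k_*/K)^{2-\nu}\le K^2/400,$$

provided $K_0$ is a sufficiently large constant multiple of $k_*$, rounded up to a power of two. If instead $\mathsf K=K>n$, then $(1+e^3K^c)^n\le e^{K^2/400}$ for large $n$. In both cases (13) gives

$$E_{\mathbb Q}\Lambda_{m'}(F_O)\Lambda_{m'}(F_{O'})\le Ce^{\mathsf K^2/400}\qquad(m'\le n).\tag{17}$$

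The number $m$ of exceptional pairs is binomial$(n,\bar q)$ and independent of $O$. Given $m$, list the exceptional pairs first, correctly paired, followed by a broken sample of the ordinary ones. This arrangement has density

$$\bar q^{-m}(1-\bar q)^{-(n-m)}E_O\Big[\prod_{i\le m}(L_O-F_O)(x_i,y_i)\ \Lambda_{n-m}(F_O)\Big].$$

Shuffling both lists turns it into the data given $m$, and preserves $\mathbb Q$. So its divergence from $\mathbb Q$ bounds that of the data given $m$.

By (14) and (17), the second moment of the factor $E_O[\cdots]$ is at most

$$CE\big[(e^3\mathsf K^c)^me^{\mathsf K^2/400}\big]\le Cn^{Cm}Ee^{\mathsf K^2/200}\le Cn^{Cm}e^{K_0^2}.$$

Take logarithms and average over $m$, using convexity of the divergence. With $H$ the binary entropy function,

$$\mathcal I_n\le2nH(\bar q)+Cn\bar q\log n+K_0^2+C\le Cn^\kappa\log^2n.\qquad\square$$

### 4.3. Proofs of the theorems

*Proof of Theorem 3.* Take $j_1=0$. By Lemmas 3 and 4, there is a fixed $\theta\ne0$ with $\mathrm{KL}(\mathbb M_\theta\|\mathbb M_0)\le1/2$ for all $n$. By Pinsker's inequality, the two error probabilities of any test between these mixtures sum to at least $1/2$.

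Let the family consist of the laws with parameter $0$ or $\theta$ and arbitrary $O$. The two parameters give different values of $\rho$ and of $f$. An estimator consistent at every member would, by dominated convergence, yield a test with vanishing errors under both mixtures. This is a contradiction. For $c=0$ at most two entries of $R$ are nonzero, so (C1) holds. □

*Proof of Theorem 4.* Take $d=2^{j_1}\asymp\bar N^{1/(2s+1)}$. By the Varshamov–Gilbert bound, there are more than $2^{d/8}$ vectors $\omega\in\{0,1\}^{I_{j_1}}$, including $0$, at mutual Hamming distance at least $d/8$. Put $\theta=a_0d^{-s-1/2}\omega$ for a small constant $a_0$. Lemmas 3 and 4 give

$$\mathrm{KL}(\mathbb M_\theta\|\mathbb M_0)\le Ca_0^2d^{-2s}\bar N\le Ca_0^2d.$$

At a coordinate where two of the $\omega$'s differ, one of the corresponding vectors $u$ vanishes and the other is at least $a_0d^{-s-1/2}$. For either choice of signs, the weight functions are therefore separated by a constant multiple of $d^{-s}$ in prediction norm and of $d^{\alpha/2-s}$ in $L^2$.

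For small $a_0$, all the divergences are below one sixteenth of the logarithm of the number of alternatives. Fano's inequality (Tsybakov, 2009, Theorem 2.5) then shows that any estimator errs by at least half the separation under some $\mathbb M_\theta$, with probability bounded away from zero. Each $\mathbb M_\theta$ is a mixture of laws in $\mathcal P(c,s,M)$ with a common $f$, which proves the theorem. □

## 5. An example

Following the construction of Cupidon et al. (2007), let $X$ and $Y$ be standard Brownian motions with diagonal $R$, so that $\alpha=2$. Take $r_{11}=3/4$ and $r_{jj}=\min(1/2,\sqrt c\,j^{-p})$ for $j\ge2$, where $c,p>0$. Both weight functions are multiples of $\sin(\pi t/2)$, whatever $c$ and $p$ may be.

Condition (C1) holds exactly when $p>3/2$, and $S_k$ is bounded exactly when $p>1/2$. Theorem 1 recovers the weight functions without the pairing when $p<1/2$, and also when $p=1/2$ and $c>2$. For $p=1/2$ the law belongs to $\mathcal P(c,s,M)$ with $M$ large, and the exponent for this class is as follows.

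| $c$ | $\le2$ | $2+$ | $2.25$ | $2.5$ | $3$ | $\ge4$ |
|---|---|---|---|---|---|---|
| $\kappa(c)$ | $0$ | $2/3$ | $0.864$ | $0.922$ | $0.975$ | $1$ |

The target is the same throughout the table. Only the higher canonical correlations change.

## 6. Discussion

The dependence excluded by (C1) carries information about the first weight functions once the pairing is lost. For Gaussian curves this information becomes usable when $e^{S_k}$ outgrows the number $k^2$ of unknown correlations. The transition is abrupt, since no effective sample size exponent strictly between $0$ and $2/3$ occurs in (1). From $c=4$ on, the pairing does not affect the exponent of the rate. Indeed, the bound $4n\|\theta\|^2$ in Lemma 3 holds even when $\pi$ is revealed.

The lower bounds concern classes of laws. Extra structural knowledge, for instance that $R$ is diagonal, may change the threshold. Theorem 2 assumes known marginal covariance operators and uses an exhaustive search. We do not know whether its exponents can be attained with estimated marginals, or in polynomial time. All the proofs use Gaussianity.

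## References

Bai, Z., Hsing, T., 2005. The broken sample problem. Probab. Theory Related Fields 131, 528–552.

Bakry, D., Gentil, I., Ledoux, M., 2014. Analysis and Geometry of Markov Diffusion Operators. Springer.

Ben-Ari, N., Talmon, R., Shaham, U., 2026. Unpaired canonical correlation analysis. arXiv:2610.09530.

Brauer, R., 1937. On algebras which are connected with the semisimple continuous groups. Ann. of Math. 38, 857–872.

Cupidon, J., Gilliam, D.S., Eubank, R., Ruymgaart, F., 2007. The delta method for analytic functions of random operators with application to functional data. Bernoulli 13, 1179–1194.

Dai, O.E., Cullina, D., Kiyavash, N., 2019. Database alignment with Gaussian features. In: Proceedings of AISTATS.

DeGroot, M.H., Feder, P.I., Goel, P.K., 1971. Matchmaking. Ann. Math. Statist. 42, 578–593.

DeGroot, M.H., Goel, P.K., 1980. Estimation of the correlation coefficient from a broken random sample. Ann. Statist. 8, 264–278.

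Dembo, A., Zeitouni, O., 1998. Large Deviations Techniques and Applications, second ed. Springer.

Eubank, R.L., Hsing, T., 2008. Canonical correlation for stochastic processes. Stochastic Process. Appl. 118, 1634–1661.

Even, M., Ganassali, L., Maier, J., Massoulié, L., 2024. Aligning embeddings and geometric random graphs: informational results and computational approaches for the Procrustes–Wasserstein problem. In: Advances in Neural Information Processing Systems.

Fan, Z., Lian, H., 2016. Minimax convergence rates for kernel CCA. J. Multivariate Anal. 150, 183–190.

Fukumizu, K., Bach, F.R., Gretton, A., 2007. Statistical consistency of kernel canonical correlation analysis. J. Mach. Learn. Res. 8, 361–383.

Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O., 2019. Communication complexity of estimating correlations. In: Proceedings of STOC.

He, G., Müller, H.-G., Wang, J.-L., 2003. Functional canonical analysis for square integrable stochastic processes. J. Multivariate Anal. 85, 54–77.

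Hotelling, H., 1936. Relations between two sets of variates. Biometrika 28, 321–377.

Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press.

Jiao, S., Wu, Y., Xu, J., 2025. The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv preprint.

Koltchinskii, V., Mendelson, S., 2015. Bounding the smallest singular value of a random matrix without concentration. Int. Math. Res. Not. 2015, 12991–13008.

Leurgans, S.E., Moyeed, R.A., Silverman, B.W., 1993. Canonical correlation analysis when the data are curves. J. Roy. Statist. Soc. Ser. B 55, 725–740.

Lian, H., 2014. Some asymptotic properties for functional canonical correlation analysis. J. Statist. Plann. Inference 153, 1–10.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

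Wang, H., Wu, Y., Xu, J., Yolou, I., 2022. Random graph matching in geometric models: the case of complete graphs. In: Proceedings of COLT.
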